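\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\epsilon}
\newcommand{\dmax}{d_{\max}}
\newcommand{\dmin}{d_{\min}}

\begin{document}

\title{Tight Measurement Bounds for Nonconvex Group Sparse Recovery:\\
The H\"older Exponent at the Origin Decides}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how many measurements can be saved by using
nonconvex penalties for group sparse recovery.
We allow any measurement matrix, and any penalty that is a sum of functions of
the individual groups.
The only assumption on these functions is that they grow at most like
$\|u\|^q$ near the origin, where $0<q\le1$.
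We show that, when many groups can be active, recovering all group $k$-sparse
vectors in $\R^n$ requires asymptotically
\[
M_q(k,n)=k\max_{1\le s\le (n-k)/k}\frac{(s^{1/q}+s)^2}{s^{2/q}+s}
\]
measurements.
For long groups, a Gaussian matrix and the mixed $\ell_2/\ell_q$ penalty attain
this number, so the bound is tight for every $q$ and every $k\le n/2$.
Thus no penalty with a fixed H\"older exponent reaches the limit $2k$ at a fixed
ratio $k/n<1/2$.
For $q=1/2$ and $k\le0.42n$ the optimum is $(1+2/\sqrt3)k$.
For Lipschitz penalties, such as SCAD, MCP and log-sum, nonconvexity saves
nothing to leading order.
When $k/n$ is fixed and the number of measurements is below the bound, almost
every support carries a vector that is not recovered.
\end{abstract}

\section{Introduction}\label{sec:intro}

A group $k$-sparse vector is determined by $2k$ generic linear measurements,
and can be found by minimizing the total size of the active groups.
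This count is discontinuous, so in practice it is replaced by a surrogate.
Ranjan and Vidyasagar \cite{RV} pointed out how little the usual reasoning
restricts the surrogate: \emph{every} sum of norms of the individual groups,
including the $\ell_1$-norm, is a convex relaxation of the count.
They then gave conditions, and numbers of measurements, that suffice for
recovery with the $\ell_1$-norm.

We ask how far such results can be improved if the matrix is designed at will,
and the surrogate retains only one feature, namely that it is a sum over the
groups.
The answer has three parts.
\begin{itemize}
\item A single number limits the performance of such a penalty: its H\"older
exponent $q$ at the origin.
No matrix and no penalty of exponent $q$ can work with appreciably fewer than
$M_q(k,n)$ measurements.
The penalty need not be convex, homogeneous, symmetric or subadditive.
It may differ from group to group, and may be tailored to the matrix.
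\item The bound is attained when the groups are long.
For small $k/n$, the optimal number of measurements per nonzero component
rises from $2$ to $4$ as $q$ goes from $0$ to $1$.
\item The obstruction does not come from exceptional supports.
It persists if one asks only for the recovery of all vectors on a fixed positive
fraction of the supports.
\end{itemize}

\section{Group Sparsity}\label{sec:group}

\subsection{Group Decomposable Penalties}

Let $G_1,\dots,G_g$ be a partition of $[n]$.
Put $d_j=|G_j|$, and let $\dmax,\dmin$ be the largest and smallest of these sizes.
For $S\subseteq[g]$ write $G_S=\bigcup_{j\in S}G_j$.
As in \cite{RV}, a vector is \textbf{group $k$-sparse} if it is supported in some
$G_S$ with $|G_S|\le k$.
Throughout, $k\le n/2$ and $0<q\le1$.

\begin{definition}\label{def:pen}
A \textbf{group decomposable penalty} is a function
$f(x)=\sum_{j\in[g]}f_j(x_{G_j})$, where the $f_j:\R^{d_j}\to\R$ are arbitrary
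functions with $f_j(0)=0$.
It \textbf{has exponent $q$} if there is a constant $C$ such that
\begin{equation}\label{eq:exp}
f_j(u)\le C\|u\|_2^q\quad\text{for all $j$ and all $u$ in a neighborhood of $0$.}
\end{equation}
\end{definition}

\begin{definition}\label{def:rec}
Given $A\in\R^{m\times n}$, the pair $(A,f)$ \textbf{recovers} $x$ if $x$ is the
unique minimizer of $f(z)$ subject to $Az=Ax$.
A set $S\subseteq[g]$ is \textbf{recoverable} if $(A,f)$ recovers every vector
supported in $G_S$.
\end{definition}

None of our bounds depends on the constant or the neighborhood in \eqref{eq:exp}.
The function $\sum_i|x_i|^q$ has exponent $q$, and so does the weighted mixed
$\ell_2/\ell_q$ penalty
\begin{equation}\label{eq:mixed}
F_q(x)=\sum_{j\in[g]}d_j^{\,1-q/2}\|x_{G_j}\|_2^q .
\end{equation}
Every locally Lipschitz penalty has exponent $1$.
This includes the group decomposable norms of \cite{RV}, and the group versions
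of the SCAD, MCP, capped $\ell_1$ and log-sum penalties; see \cite{HBM} for a
survey of concave group penalties.

\subsection{Literature Review}

Most results on nonconvex recovery are sufficient conditions.
Chartrand and Staneva \cite{CS} showed that $C_1(q)k+qC_2(q)k\ln(n/k)$ Gaussian
measurements suffice for $\ell_q$-minimization.
Block versions can be found in \cite{ZY}, and estimates of the Gaussian
thresholds in \cite{WXT}.
For the convex penalty $F_1$ with equal groups, Gaussian thresholds were studied
by Stojnic, Parvaresh and Hassibi \cite{SPH} and by Stojnic \cite{St}.
In the limit of long blocks, their sufficient number of measurements is
$4k(1-k/n)$.
These papers do not address what a designed matrix or a different penalty can
achieve.

A second line of work compares penalties for a given matrix.
Gribonval and Nielsen \cite{GN} showed that uniform recovery by
$\ell_1$-minimization implies uniform recovery with a large class of concave
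penalties.
In the opposite direction, Liu, Jin and Gu \cite{LJG} compared a scalar penalty
that is asymptotic to a power with that power, by rescaling null vectors.
Our reduction to homogeneous penalties develops this idea in a setting where the
rescaled penalty need not converge.

The closest lower bound valid for all matrices is due to Foucart, Pajor, Rauhut
and Ullrich \cite{FPRU}.
They show by a packing argument that $\ell_q$-minimization needs on the order of
$qk\ln(n/k)$ measurements for conventional sparsity.
The logarithm counts supports, and with long groups there are too few supports
for that count to improve on $2k$.
We know of no earlier lower bound that identifies the optimal constant for
nonconvex group penalties.

\subsection{Our Contributions}

We determine this constant for every exponent.
Section \ref{sec:lower} states the lower bounds, and Section \ref{sec:upper}
the matching upper bound.
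Section \ref{sec:disc} discusses consequences and the role of the hypotheses,
and Section \ref{sec:num} gives numerical values.
All proofs are collected in Section \ref{sec:proofs}.

\section{Main Results -- I: Lower Bounds}\label{sec:lower}

For $s\ge1$ and $0<\kappa\le1/2$, define
\begin{equation}\label{eq:M}
R_q(s)=\frac{(s^{1/q}+s)^2}{s^{2/q}+s},\qquad
\mu_q(\kappa)=\kappa\max_{1\le s\le(1-\kappa)/\kappa}R_q(s),\qquad
M_q(k,n)=n\,\mu_q(k/n).
\end{equation}
Since $R_q(1)=2$, we always have $M_q(k,n)\ge2k$.

\begin{theorem}\label{thm:lower}
Let $0<\e<1/5$, and suppose that
\begin{equation}\label{eq:many}
\frac{k}{\dmax}\ge\frac{40}{q\e^2}\ln\frac4\e .
\end{equation}
Let $A\in\R^{m\times n}$, and let $f$ be a group decomposable penalty with
exponent $q$.
If $(A,f)$ recovers every group $k$-sparse vector, then
\[
m>(1-5\e)\,M_q(k,n).
\]
\end{theorem}

The same threshold applies to typical supports.
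Call $S\subseteq[g]$ \textbf{$p$-random} if it contains each index
independently with probability $p$.

\begin{theorem}\label{thm:typical}
Let $0<\kappa\le1/2$, $0<\alpha<\mu_q(\kappa)$ and $\delta>0$.
There is a constant $\gamma>0$, depending only on $q,\kappa,\alpha,\delta$, with
the following property.
If $\dmax\le\gamma n$ and $m\le\alpha n$, then for every $A\in\R^{m\times n}$
and every group decomposable penalty with exponent $q$, a $\kappa$-random set is
recoverable with probability at most $\delta$.
\end{theorem}

\section{Main Results -- II: Tightness}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $\e>0$, and suppose that
\[
\dmin\ge\frac{2}{\e^2}\ln\frac{en}{k},\qquad m\ge(1+3\e)^2M_q(k,n)+1 .
\]
Let $A\in\R^{m\times n}$ have independent standard normal entries.
Then the following statements hold with probability at least $1-e^{-\e^2k}$.
\begin{enumerate}
\item The pair $(A,F_q)$ recovers every group $k$-sparse vector.
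\item If all groups have the same size, then so does $(A,f)$ for every
$f(x)=\sum_j\varphi(\|x_{G_j}\|_2)$ such that $\varphi(0)=0$, $\varphi$ is
nondecreasing, and $\varphi(t)/t^q$ is positive and nonincreasing for $t>0$.
\end{enumerate}
\end{theorem}

Letting $\e\to0$ slowly in Theorems \ref{thm:lower} and \ref{thm:upper} gives the
optimal number of measurements.

\begin{corollary}\label{cor:sharp}
Fix $q$.
Let $m_q^*$ be the least $m$ for which some $m\times n$ matrix and some group
decomposable penalty with exponent $q$ recover every group $k$-sparse vector.
If $k/\dmax\to\infty$ and $\dmin/\ln(en/k)\to\infty$, then
\[
m_q^*=(1+o(1))\,M_q(k,n).
\]
\end{corollary}

\section{Discussion of Our Contributions}\label{sec:disc}

\subsection{What Nonconvexity Can Save}

For $q<1$ we have $R_q(1)=2$, $R_q'(1)=1$ and $R_q(s)\to1$ as $s\to\infty$.
Hence $R_q$ attains a maximum $c_q>2$ at some $s_q>1$, and
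\[
M_q(k,n)=c_qk\quad\text{whenever } k/n\le 1/(1+s_q).
\]
The bounds $R_q(s)\le1+s$ and $R_q(s)<(1+s^{1-1/q})^2$ show that $c_q<4$, and
that $c_q\to2$ as $q\to0$.
So one can approach $2k$, but only by making the cusp at the origin ever sharper.

For $q=1$ we have $R_1(s)=4s/(1+s)$, and therefore $M_1(k,n)=4k(1-k/n)$.
This is the number that suffices for the Group LASSO with long groups.
It follows that no Lipschitz penalty improves on the Group LASSO to leading
order, however nonconvex it is and however the matrix is adapted to it.
For equal groups, Theorem \ref{thm:upper} shows that SCAD, MCP, capped $\ell_1$
and log-sum all attain this same number.
In particular, the sample complexity estimates of \cite{RV} cannot be pushed
below $(1-o(1))M_1(k,n)$ by refining the analysis, changing the matrix, or
passing to any other Lipschitz decomposable surrogate.

\subsection{The Role of the Hypotheses}

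Each hypothesis of Theorem \ref{thm:lower} is needed.
Suppose that $m=2k$ and that any $2k$ columns of $A$ are independent.
Then all group $k$-sparse vectors are recovered by the total size of the active
groups, which is decomposable but has no positive exponent.
They are also recovered by the $\ell_1$-distance to the set of group $k$-sparse
vectors, which is Lipschitz but not decomposable.

Some condition like \eqref{eq:many} is needed as well.
Let all groups have size $k$, and let the $j$-th block of $A$ be
$(\cos\vartheta_j,\sin\vartheta_j)^{\top}\otimes I_k$, with distinct
$\vartheta_j\in[0,\pi)$.
A null vector satisfies
$h_{G_j}=-\sum_{i\ne j}\cos(\vartheta_i-\vartheta_j)h_{G_i}$, so
$\|h_{G_j}\|_1<\sum_{i\ne j}\|h_{G_i}\|_1$ if $h\neq0$.
Thus basis pursuit recovers one active group from $2k$ measurements.

Theorems \ref{thm:lower} and \ref{thm:typical} also hold for conventional
sparsity, where $\dmax=1$, but we do not claim tightness there.
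All our results concern global minimizers, and all vectors on a support.
They do not exclude gains for signals whose nonzero values are drawn from a
prescribed distribution.

\section{Numerical Example}\label{sec:num}

Take $q=1/2$.
Then $R_q(s)=s(s+1)/(s^2-s+1)$, which is largest at $s=(1+\sqrt3)/2$.
This gives $c_{1/2}=1+2/\sqrt3$.
Other values are shown in Table \ref{tab:c}.
At $k/n=0.1$, the asymptotically optimal number of measurements is $3.6k$ for
Lipschitz penalties, $2.98k$ for $q=0.9$, and $2.15k$ for $q=1/2$.
Most of the available gain is therefore realized at $q=1/2$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$q$ & $0.25$ & $0.5$ & $0.75$ & $0.9$ & $0.99$\\
\hline
$c_q$ & $2.033$ & $2.155$ & $2.479$ & $2.984$ & $3.786$\\
$1/(1+s_q)$ & $0.483$ & $0.423$ & $0.277$ & $0.120$ & $0.011$\\
\hline
\end{tabular}
\caption{The optimal ratio $m/k$, and the value of $k/n$ up to which it applies.}
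\label{tab:c}
\end{table}

\section{Proofs of Main Results}\label{sec:proofs}

Write $K=\ker A$.
We first extract homogeneous subadditive functions from the penalty
(Section \ref{ssec:hom}).
We then construct a random vector that puts more than half of its mass on a
random support (Section \ref{ssec:rand}).

Two facts are immediate from Definition \ref{def:rec}.
Subsets of recoverable sets are recoverable.
Also, if some groups are deleted, together with their columns and their terms in
$f$, then a recoverable set that avoids them remains recoverable.

\subsection{Reduction to Homogeneous Penalties}\label{ssec:hom}

\begin{lemma}\label{lem:osc}
Suppose $f$ has exponent $q$ and every singleton $\{j\}$ is recoverable.
Then there are even subadditive functions $\omega_j:K\to[0,\infty)$, with sum
$\omega$, such that:
\begin{enumerate}
\item $\omega_j(h)=0$ whenever $h_{G_j}=0$;
\item $\omega(h)>0$ for $h\ne0$, and $\omega(h)=O(\|h\|_2^q)$ as $h\to0$;
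\item $\sum_{j\in S}\omega_j\le\sum_{j\notin S}\omega_j$ on $K$ for every
recoverable $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Delta_{j,h}(u)=f_j(u+h_{G_j})-f_j(u)$, and define
\[
\omega_j(h)=\sup_u\Delta_{j,h}(u)-\inf_u\Delta_{j,h}(u)\in[0,\infty].
\]
Item 1 is clear.
Evenness and subadditivity follow from the identities
\[
\Delta_{j,-h}(u)=-\Delta_{j,h}(u-h_{G_j}),\qquad
\Delta_{j,h+h'}(u)=\Delta_{j,h}(u+h'_{G_j})+\Delta_{j,h'}(u).
\]
Comparing $u=0$ with $u=-h_{G_j}$ gives
\begin{equation}\label{eq:osc1}
\omega_j(h)\ge f_j(h_{G_j})+f_j(-h_{G_j}).
\end{equation}

Let $S$ be recoverable and let $h\in K$.
For all $x,y$ supported in $G_S$ we have $f(x)\le f(x+h)$ and $f(y)\le f(y-h)$.
These inequalities read
\[
-\sum_{j\in S}\Delta_{j,h}(x_{G_j})\le\sum_{j\notin S}f_j(h_{G_j}),\qquad
\sum_{j\in S}\Delta_{j,h}(y_{G_j}-h_{G_j})\le\sum_{j\notin S}f_j(-h_{G_j}).
\]
Add them and take the supremum over each $x_{G_j}$ and each $y_{G_j}$ separately.
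This gives
\begin{equation}\label{eq:osc2}
\sum_{j\in S}\omega_j(h)\le\sum_{j\notin S}\bigl[f_j(h_{G_j})+f_j(-h_{G_j})\bigr].
\end{equation}
Taking $S=\{j\}$ shows that $\omega_j$ is finite and, by \eqref{eq:exp}, that it
is $O(\|h\|_2^q)$.
Item 3 follows from \eqref{eq:osc1} and \eqref{eq:osc2}.
Finally, the zero vector is recovered, so $\omega(h)\ge f(h)+f(-h)>0$ for $h\ne0$.
\end{proof}

A \textbf{$\nu$-seminorm} is a finite, nonnegative, subadditive function $N$ with
$N(tv)=|t|^\nu N(v)$ for all real $t$.
Its zero set is a subspace, and in finite dimensions it is continuous.
The next lemma produces such functions by averaging over scales.
The use of a slowly varying weight to suppress the boundary term is borrowed from
Patterson \cite{Pa}.

\begin{lemma}\label{lem:hom}
Let the $\omega_j$ be as in Lemma \ref{lem:osc}, and let $V\ne\{0\}$ be a subspace
of $K$.
There exist $\nu\in[q,1]$ and $\nu$-seminorms $N_1,\dots,N_g$ on $V$, not all
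zero, such that $N_j(h)=0$ whenever $h_{G_j}=0$, and
\begin{equation}\label{eq:nsp}
\sum_{j\in S}N_j\le\sum_{j\notin S}N_j
\end{equation}
for every recoverable $S$.
\end{lemma}

\begin{proof}
Each $\omega_j$ is continuous, since $|\omega_j(v)-\omega_j(w)|\le\omega(v-w)$.
Let $\Omega(t)$ be the maximum of $\omega$ on the ball of radius $t$ in $V$.
Then $\Omega(t)=O(t^q)$ as $t\to0$, while subadditivity gives
$0<\Omega(1)\le\lceil1/t\rceil\Omega(t)$.
Hence
\[
\nu:=\liminf_{t\to0}\frac{\ln\Omega(t)}{\ln t}\in[q,1].
\]
The function $B(\tau)=e^{\nu\tau}\Omega(e^{-\tau})$ satisfies
$\limsup_{\tau\to\infty}\tau^{-1}\ln B(\tau)=0$.
So for each integer $i\ge1$ we can choose $\tau_i\ge i^2$ with
$B(\tau_i)\ge e^{-\tau_i/(2i)}$, and the following quantities are finite:
\[
I_{ij}(v)=\int_0^\infty e^{\nu\tau-|\tau-\tau_i|/i}\,\omega_j(e^{-\tau}v)\,d\tau,
\qquad
Z_i=\sup_{v\in V,\ \|v\|_2\le1}\ \sum_jI_{ij}(v).
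\]

We first bound $Z_i$ from below.
Choose $v$ in the unit ball so that $w=e^{-\tau_i}v$ satisfies
$\omega(w)=\Omega(e^{-\tau_i})$.
Integrating $\omega(w)\le\omega(tw)+\omega((1-t)w)$ gives
$\int_{1/3}^{2/3}\omega(tw)\,dt\ge\omega(w)/6$.
Substituting $\tau=\tau_i-\ln t$ and using $t^{1/i}\ge t$, we obtain
\begin{equation}\label{eq:Z}
Z_i\ge e^{\nu\tau_i}\int_{1/3}^{2/3}\omega(tw)\,dt\ge\frac{B(\tau_i)}6
\ge\frac16e^{-\tau_i/(2i)}.
\end{equation}

Put $N_{ij}=I_{ij}/Z_i$.
These functions are even and subadditive, so
$0\le N_{ij}(v)\le\lceil\|v\|_2\rceil$.
For fixed $\lambda\ge0$,
\[
I_{ij}(e^{-\lambda}v)=e^{-\nu\lambda}\int_\lambda^\infty
e^{\nu\tau-|\tau-\lambda-\tau_i|/i}\,\omega_j(e^{-\tau}v)\,d\tau .
\]
This integral differs from $I_{ij}(v)$ in two ways.
The weight is multiplied by a factor between $e^{-\lambda/i}$ and $e^{\lambda/i}$.
Also, the interval $[0,\lambda]$ is omitted.
Its contribution is $O(e^{-\tau_i/i})$, which is $o(Z_i)$ by \eqref{eq:Z} and
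$\tau_i\ge i^2$.
Therefore, for each fixed $t\in(0,1]$,
\begin{equation}\label{eq:almost}
N_{ij}(tv)=t^\nu N_{ij}(v)+o(1)\quad\text{as $i\to\infty$, uniformly on bounded sets.}
\end{equation}

Let $N_j$ be the pointwise limit of $N_{ij}$ along a free ultrafilter on the
indices $i$.
By \eqref{eq:almost} it is a $\nu$-seminorm.
Items 1 and 3 of Lemma \ref{lem:osc} pass to the integrals and to the limit.

It remains to show that the limit is not zero.
Choose $v_i$ in the unit ball with $\sum_jN_{ij}(v_i)\ge1/2$, and let $v$ be the
limit of $v_i$ along the ultrafilter.
Fix $t\in(0,1)$.
Whenever $\|v_i-v\|_2\le t$, equation \eqref{eq:almost} gives
$\sum_jN_{ij}(v_i-v)\le t^\nu+o(1)$.
By subadditivity $\sum_jN_j(v)\ge1/2-t^\nu$, and $t$ is arbitrary.
\end{proof}

\subsection{A Random Vector With Prescribed Group Weights}\label{ssec:rand}

In this subsection $W\ne\{0\}$ is a finite-dimensional real vector space, and
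$N_1,\dots,N_g$ are $\nu$-seminorms on $W$, with $0<\nu\le1$, whose sum $N$
vanishes only at $0$.
The set $\{N\le1\}$ is a compact neighborhood of $0$, though it need not be convex.
Choose a centered ellipsoid of maximal volume inside it, and let $|\cdot|$ be the
corresponding Euclidean norm.
Thus $N(w)\le|w|^\nu$ for all $w$.
The following is a version of the Dvoretzky--Rogers lemma \cite{DR}.

\begin{lemma}\label{lem:DR}
Every subspace $L\subseteq W$ with $\dim L=\sigma\dim W>0$ contains a vector $v$
with $|v|=1$ and $N(v)\ge\sigma/e$.
\end{lemma}

\begin{proof}
Let $c$ be the maximum of $N$ on the unit sphere of $L$.
If $\sigma=1$, then $c=1$ by maximality.
Otherwise, consider the ellipsoid with semi-axes $(\sigma/c)^{1/\nu}$ on $L$ and
$(1-\sigma)^{1/\nu}$ on $L^\perp$.
By subadditivity it lies in $\{N\le1\}$.
Comparing volumes gives $(\sigma/c)^\sigma(1-\sigma)^{1-\sigma}\le1$, so
$c\ge\sigma(1-\sigma)^{(1-\sigma)/\sigma}\ge\sigma/e$.
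\end{proof}

Now fix $a\ge1$ and $p,p'>0$ with $p+p'\le1$, and define
\begin{equation}\label{eq:r}
r=\frac{(pa+p')^2}{pa^2+p'}\in(0,1],\qquad
\pi_T=r^{|T|}(1-r)^{g-|T|}\quad(T\subseteq[g]).
\end{equation}
The next lemma is the key step.
It turns vectors supported on $r$-random sets into a vector that has most of its
mass on a $p$-random set.
The use of an orthogonal expansion on the cube is in the spirit of the
Fourier-analytic bounds for binary codes \cite{MRRW,NS}.

\begin{lemma}\label{lem:key}
For each $T\subseteq[g]$, let $W_T\subseteq W$ be a subspace on which $N_j=0$ for
all $j\notin T$.
Suppose that $\sum_T\pi_T\dim W_T\ge\theta\dim W$ for some $\theta>0$, and that
$pa^\nu>p'$.
Then, for a $p$-random set $S$, inequality \eqref{eq:nsp} fails at some point of
$W$ with probability at least
\[
\left(\frac{pa^\nu-p'}{pa^\nu+p'}\right)^2\left(\frac\theta{12}\right)^{9/\nu}.
\]
\end{lemma}

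\begin{proof}
Independently for each $j$, do the following.
With probability $p$, put $j$ in $S$ and set $Y_j=a$.
With probability $p'$, leave $j$ out of $S$ and set $Y_j=1$.
Otherwise, leave $j$ out of $S$ and set $Y_j=0$.
The variables $X_j=rY_j/(pa+p')$ satisfy $\E X_j=\E X_j^2=r$.
Hence $\E[X_j(1-X_j)]=0$ and $\E(1-X_j)^2=1-r$.
It follows that the products
\[
\chi_T=\prod_{j\in T}X_j\prod_{j\notin T}(1-X_j),
\]
which may be negative, satisfy
\begin{equation}\label{eq:orth}
\E\chi_T=\E\chi_T^2=\pi_T,\qquad \E[\chi_T\chi_{T'}]=0\quad(T\ne T').
\end{equation}

\emph{Construction.}
Let $P_T$ be the orthogonal projection onto $W_T$, and let $P=\sum_T\pi_TP_T$.
Then $0\preceq P\preceq I$ and $\operatorname{tr}P\ge\theta\dim W$.
So the span $L$ of the eigenvectors of $P$ with eigenvalue at least $\theta/2$ has
dimension at least $(\theta/2)\dim W$.
By Lemma \ref{lem:DR}, there is a unit vector $v\in L$ with $N(v)\ge\theta/6$.
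Choose $w\in L$ with $Pw=v$, so that $|w|\le2/\theta$, and define
\[
H=\sum_T\chi_TP_Tw .
\]
By \eqref{eq:orth},
\begin{equation}\label{eq:mom}
\E H=v,\qquad \E|H|^2=\sum_T\pi_T|P_Tw|^2=\langle w,v\rangle\le2/\theta .
\end{equation}

\emph{Moments of $N(H)$.}
Put $\zeta=\theta/12$, and note that $\theta\le1$.
By \eqref{eq:mom},
\[
\E N(H)^2\le\E|H|^{2\nu}\le(2/\theta)^\nu\le1/\zeta .
\]
Because $N$ is not convex, we bound the first moment by Maurey's sampling
argument \cite{Pi}.
Let $\bar H$ be the average of $\ell$ independent copies of $H$.
Taking expectations in $N(v)\le N(\bar H)+|v-\bar H|^\nu$ gives
\[
2\zeta\le\ell^{1-\nu}\,\E N(H)+\left(\frac2{\ell\theta}\right)^{\nu/2}.
\]
Choose $\ell=\lceil(2/\theta)\zeta^{-2/\nu}\rceil\le\zeta^{-1-2/\nu}$.
The last term is then at most $\zeta$, so
$\E N(H)\ge\zeta/\ell\ge\zeta^{2+2/\nu}$.
Therefore
\begin{equation}\label{eq:ratio}
\frac{(\E N(H))^2}{\E N(H)^2}\ge\zeta^{5+4/\nu}\ge\zeta^{9/\nu}.
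\end{equation}

\emph{The mass on $S$.}
Fix $j$, and split the sum defining $H$ according to whether $j\in T$.
This gives $H=X_jU_j+(1-X_j)U_j'$, where $U_j$ depends only on $(X_i)_{i\ne j}$,
and $N_j(U_j')=0$.
Hence $N_j(H)=X_j^\nu N_j(U_j)$.
Let $\xi_j=1$ if $j\in S$, and $\xi_j=-1$ otherwise.
The pair $(\xi_j,X_j)$ is independent of $U_j$, so
\[
\E[\xi_jN_j(H)]=\beta\,\E N_j(H),\qquad\text{where }
\beta=\frac{\E[\xi_jX_j^\nu]}{\E X_j^\nu}=\frac{pa^\nu-p'}{pa^\nu+p'} .
\]
Let $\mathcal B$ be the event that \eqref{eq:nsp} fails somewhere on $W$.
The sum $\sum_j\xi_jN_j(H)$ never exceeds $N(H)$, and it is nonpositive outside
$\mathcal B$.
Thus
\[
\beta\,\E N(H)\le\E[N(H)\mathbf 1_{\mathcal B}]
\le\bigl(\Pr(\mathcal B)\,\E N(H)^2\bigr)^{1/2},
\]
and \eqref{eq:ratio} completes the proof.
\end{proof}

\subsection{Lower Bounds}

The seminorms from Lemma \ref{lem:hom} may all vanish on a large subspace.
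We deal with this by choosing $V$ carefully before applying that lemma.

\begin{lemma}\label{lem:fail}
Suppose $f$ has exponent $q$ and every singleton is recoverable.
Let $a,p,p',r$ be as in \eqref{eq:r}, with $pa^q>p'$ and $r-m/n\ge\theta>0$.
Then a $p$-random set fails to be recoverable with probability at least
\[
\left(\frac{pa^q-p'}{pa^q+p'}\right)^2\left(\frac\theta{12}\right)^{9/q}.
\]
\end{lemma}

\begin{proof}
Let $K_T$ consist of the null vectors supported in $G_T$.
For a subspace $V\subseteq K$, put $D(V)=\sum_T\pi_T\dim(V\cap K_T)$.
Since $\dim K_T\ge|G_T|-m$, we have $D(K)\ge rn-m\ge\theta n$.
Thus $K\ne\{0\}$ and $D(K)\ge\theta\dim K$.

Let $V$ be a nonzero subspace of least dimension with $D(V)\ge\theta\dim V$, and
apply Lemma \ref{lem:hom} to it.
The common zero set $V_0$ of the $N_j$ is a proper subspace of $V$, so
$D(V_0)\le\theta\dim V_0$ by minimality.
The $N_j$ descend to $W=V/V_0$, where their sum vanishes only at $0$.
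Let $W_T$ be the image of $V\cap K_T$ in $W$.
Then $N_j=0$ on $W_T$ for $j\notin T$, and
\[
\sum_T\pi_T\dim W_T=D(V)-D(V_0)\ge\theta\dim W .
\]
Now apply Lemma \ref{lem:key}, recalling that \eqref{eq:nsp} holds for every
recoverable set.
Since $a\ge1$, the resulting bound is nondecreasing in $\nu$, and $\nu\ge q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $M=M_q(k,n)$, and suppose that $m\le(1-5\e)M$.
We claim that there is an $s$ with
\begin{equation}\label{eq:s}
1\le s\le\min\{1/\e,\,(n-k)/k\},\qquad kR_q(s)\ge(1-\e)M .
\end{equation}
Let $s^*$ attain the maximum in \eqref{eq:M}.
If $s^*\le1/\e$, take $s=s^*$.
Otherwise take $s=1/\e$.
The function $z(s)=s^{1-1/q}\le1$ is nonincreasing, and
$R_q(s)=(1+z(s))^2/(1+z(s)^2/s)$.
Hence $R_q(s^*)\le(1+z(s))^2\le(1+\e)R_q(s)$, which proves \eqref{eq:s}.

By \eqref{eq:many} we have $\dmax\le k$, so every singleton is recoverable.
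Delete groups so that the remaining length $n'$ satisfies
\[
(1+s)k\le n'\le(1+s)k+\dmax\le2k/\e .
\]
For the reduced system, choose
\[
a=s^{1/q},\qquad p=(1-\e)k/n',\qquad p'=(1-2\e)sk/n' .
\]
Then $p+p'\le1$ and $(pa^q-p')/(pa^q+p')=\e/(2-3\e)>\e/2$.
Moreover, by \eqref{eq:s},
\[
rn'\ge\frac{(1-2\e)^2}{1-\e}\,kR_q(s)\ge(1-4\e)M .
\]
Since $M\ge2k$, it follows that $r-m/n'\ge\e M/n'\ge\e^2$.
By Lemma \ref{lem:fail}, a $p$-random set $S$ fails to be recoverable with
probability at least
\[
(\e/2)^2(\e^2/12)^{9/q}>(\e/4)^{20/q}.
\]

On the other hand, $S$ is recoverable whenever $|G_S|\le k$.
The variable $|G_S|$ is a sum of independent terms in $[0,\dmax]$, and its mean is
$(1-\e)k$.
Chernoff's bound and \eqref{eq:many} give
\[
\Pr\{|G_S|>k\}\le[e^\e(1-\e)]^{k/\dmax}\le e^{-\e^2k/(2\dmax)}\le(\e/4)^{20/q}.
\]
This is a contradiction.
\end{proof}

For Theorem \ref{thm:typical} we use Friedgut's junta theorem \cite{Fr} for
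biased product measures, combined with the Margulis--Russo formula; see
\cite[Sections 8.4 and 10.3]{OD}.
Together they give the following statement.
Let $\mathcal F$ be a family of subsets of $[g]$ that is closed under taking
subsets, and let $\Phi(p)$ be the probability that a $p$-random set $S$ lies in
$\mathcal F$.
If $0<p_0\le p\le1/2$ and $|\Phi'(p)|\le\Lambda$, then for every $\eta'>0$ there
are a set $J\subseteq[g]$ with $|J|\le C(p_0,\Lambda,\eta')$, and an event
determined by $S\cap J$ whose symmetric difference with $\{S\in\mathcal F\}$ has
probability at most $\eta'$.

\begin{proof}[Proof of Theorem \ref{thm:typical}]
Let $s$ attain the maximum defining $\mu_q(\kappa)$.
Choose $\e\in(0,1/2)$ so small that
\[
\theta:=(1-2\e)^2\mu_q(\kappa)-\frac{\alpha}{1-\e}>0 .
\]
Put $a=s^{1/q}$, $p'=(1-2\e)s\kappa$ and $p_0=(1-\e)\kappa$.
For every $p\in[p_0,\kappa]$ we have $p+p'\le1$,
$r\ge(1-2\e)^2\mu_q(\kappa)$, and $(pa^q-p')/(pa^q+p')\ge\e/2$.

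Consequently, in any system of length at least $(1-\e)n$ obtained by deleting
groups, a $p$-random set fails to be recoverable with probability at least
\begin{equation}\label{eq:eta}
\eta:=\min\{p_0,\ (\e/2)^2(\theta/12)^{9/q}\}.
\end{equation}
Indeed, the first term applies if some singleton is not recoverable, and
Lemma \ref{lem:fail} applies otherwise.

Let $\mathcal F$ be the family of recoverable sets of the original system, and
suppose that $\Phi(\kappa)>\delta$.
The function $\Phi$ is nonincreasing.
So by the mean value theorem, some $p\in[p_0,\kappa]$ satisfies $\Phi(p)>\delta$
and $|\Phi'(p)|\le1/(\e\kappa)$.
Apply the junta theorem with $\eta'=\delta\eta/4$.
It gives a set $J$ with $|J|\le C=C(q,\kappa,\alpha,\delta)$, and an event
$\mathcal J$ determined by $S\cap J$, such that $\Pr(\mathcal J)>\delta/2$ and
$\Pr\{S\notin\mathcal F\mid\mathcal J\}<\eta$.

Hence there is a set $J_0\subseteq J$ such that $J_0\cup(S\setminus J)$ fails to
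be recoverable with probability less than $\eta$.
The same then holds for its subset $S\setminus J$.
Take $\gamma=\e/C$ and delete the groups in $J$.
The remaining length is at least $(1-\e)n$, which contradicts \eqref{eq:eta}.
\end{proof}

\subsection{Upper Bound}

The formula \eqref{eq:M} enters through the following extremal property.

\begin{lemma}\label{lem:ext}
If $x\in\R^n$ is nonnegative and $\sum_{i\le k}x_i^q\ge\sum_{i>k}x_i^q$, then
$\|x\|_1^2\le M_q(k,n)\|x\|_2^2$.
\end{lemma}

\begin{proof}
Put $b_0=2(1-q)/(2-q)$.
For $b\in[b_0,1]$ with $b>0$, define
\[
\lambda=\frac2q(1-b)b^{1-q}\ge0,\qquad \psi_\pm(t)=2t-t^2\pm\lambda t^q\quad(t\ge0).
\]
The derivative $\psi_-'(t)$ has the sign of $(1-t)t^{1-q}-(1-b)b^{1-q}$.
The function $(1-t)t^{1-q}$ increases up to $b_0/2<b$, and decreases afterwards.
So the maximum of $\psi_-$ is attained at $0$ or at $b$.
We have $\psi_-(0)=0$ and
\[
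\psi_-(b)=\frac{2-q}{q}\,b\,(b-b_0)\ge0,
\]
so $b$ is a maximizer.
The strictly concave function $\psi_+$ has a unique maximizer $u\ge1$, which
depends continuously on $b$.
Thus $s=(u/b)^q\ge1$ is a continuous function of $b$, equal to $1$ at $b=1$.

Choose $b$ so that $s=(n-k)/k$, if this is possible.
It is always possible when $q=1$, since then $s\to\infty$ as $b\to0$.
Otherwise choose $b=b_0$, in which case $s<(n-k)/k$ and $\psi_-(b)=0$.
In both cases $(n-k)\psi_-(b)=ks\psi_-(b)$.
Using the hypothesis on $x$, and then $u^q=sb^q$, we get
\begin{align*}
2\|x\|_1-\|x\|_2^2
&\le\sum_{i\le k}\psi_+(x_i)+\sum_{i>k}\psi_-(x_i)
\le k\psi_+(u)+ks\psi_-(b)\\
&=k\bigl[2(u+sb)-(u^2+sb^2)\bigr]
\le k\,\frac{(u+sb)^2}{u^2+sb^2}=kR_q(s)\le M_q(k,n).
\end{align*}
The hypothesis is invariant under scaling.
Replacing $x\ne0$ by $(\|x\|_1/\|x\|_2^2)x$ gives the result.
\end{proof}

We now follow the Gaussian width method, which was used for $q=1$ in \cite{St}.
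Gordon's theorem \cite{Go}, \cite[Theorem 9.21]{FR} states the following.
Let $\Gamma$ be a subset of the unit sphere, and let
$w(\Gamma)=\E\sup_{h\in\Gamma}\langle z,h\rangle$, where $z$ is a standard normal
vector.
Then a standard Gaussian $m\times n$ matrix $A$ satisfies
\begin{equation}\label{eq:gordon}
\Pr\Bigl\{\inf_{h\in\Gamma}\|Ah\|_2\le\sqrt{m-1}-w(\Gamma)-t\Bigr\}\le e^{-t^2/2}
\qquad(t>0).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $M=M_q(k,n)$, and let $\Gamma$ be the set of unit vectors $h$ with
$\sum_j\sqrt{d_j}\|h_{G_j}\|_2\le\sqrt M$.
For $h\in\Gamma$, the Cauchy--Schwarz inequality gives
\[
\langle z,h\rangle\le(1+\e)\sqrt M+
\Bigl(\sum_j\bigl(\|z_{G_j}\|_2-(1+\e)\sqrt{d_j}\bigr)_+^2\Bigr)^{1/2}.
\]
Integrating the tail bound $\Pr\{\|z_{G_j}\|_2>\sqrt{d_j}+t\}\le e^{-t^2/2}$ shows
that each summand has mean at most $2e^{-\e^2d_j/2}\le2k/(en)$.
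There are at most $n/\dmin\le\e^2n/2$ summands, so the sum has mean at most
$\e^2k\le\e^2M$.
Therefore $w(\Gamma)\le(1+2\e)\sqrt M$.
By \eqref{eq:gordon} with $t=\e\sqrt M$, we have $K\cap\Gamma=\emptyset$ with
probability at least $1-e^{-\e^2M/2}\ge1-e^{-\e^2k}$.
Assume that this event occurs.

Let $0\ne h\in K$ and $|G_S|\le k$.
We claim that
\begin{equation}\label{eq:strict}
\sum_{j\in S}f_j(h_{G_j})<\sum_{j\notin S}f_j(h_{G_j})
\end{equation}
for $f=F_q$.
Define $x_i=\|h_{G_j}\|_2/\sqrt{d_j}$ for $i\in G_j$.
Then $\sum_{i\in G_j}x_i^q=f_j(h_{G_j})$, $\|x\|_2=\|h\|_2$, and
$\|x\|_1=\sum_j\sqrt{d_j}\|h_{G_j}\|_2$.
If \eqref{eq:strict} failed, then Lemma \ref{lem:ext}, applied to the decreasing
rearrangement of $x$, would put $h/\|h\|_2$ in $K\cap\Gamma$.
This proves the claim.

For item 2 we use the comparison argument of \cite{GN}.
Let $d$ be the common group size, let $l=\lfloor k/d\rfloor$, and let
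$t_1\ge t_2\ge\cdots$ be the numbers $\|h_{G_j}\|_2$ in decreasing order.
By the claim, $\sum_{j\le l}t_j^q<\sum_{j>l}t_j^q$, so $t_{l+1}>0$.
With $c=\varphi(t_{l+1})/t_{l+1}^q>0$ we get
\[
\sum_{j\le l}\varphi(t_j)\le c\sum_{j\le l}t_j^q<c\sum_{j>l}t_j^q
\le\sum_{j>l}\varphi(t_j).
\]
Since $\varphi$ is nondecreasing, \eqref{eq:strict} holds for this penalty too.

In both cases each $f_j$ is a nondecreasing function of $t=\|\cdot\|_2$ whose
ratio to $t$ is nonincreasing, so $f_j$ is even and subadditive.
Thus, for every $y$ supported in $G_S$,
\[
f(y+h)\ge f(y)-\sum_{j\in S}f_j(h_{G_j})+\sum_{j\notin S}f_j(h_{G_j})>f(y).
\qedhere
\]
\end{proof}

\section{Conclusions}

We have found the asymptotically optimal number of measurements for group sparse
recovery, over all matrices and all group decomposable penalties with a given
H\"older exponent at the origin, when there are many long active groups.
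The answer $M_q(k,n)$ lies between $2k$ and $4k(1-k/n)$.
A Gaussian matrix and the mixed $\ell_2/\ell_q$ penalty attain it, so any further
saving must come from a sharper cusp or from coupling the groups.

Two questions remain.
The first is to find the optimal constant when the number of active groups is
fixed; Section \ref{sec:disc} shows that it can be smaller.
The second is whether a similar bound holds for penalties whose terms each involve
a bounded number of groups.

\begin{thebibliography}{99}

\bibitem{CS} R.~Chartrand and V.~Staneva, ``Restricted isometry properties and
nonconvex compressive sensing,'' \emph{Inverse Problems}, vol.~24, 035020, 2008.

\bibitem{DR} A.~Dvoretzky and C.~A.~Rogers, ``Absolute and unconditional
convergence in normed linear spaces,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~36,
pp.~192--197, 1950.

\bibitem{FPRU} S.~Foucart, A.~Pajor, H.~Rauhut and T.~Ullrich, ``The Gelfand
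widths of $\ell_p$-balls for $0<p\le1$,'' \emph{J. Complexity}, vol.~26,
pp.~629--640, 2010.

\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to
Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{Fr} E.~Friedgut, ``Boolean functions with low average sensitivity depend
on few coordinates,'' \emph{Combinatorica}, vol.~18, pp.~27--35, 1998.

\bibitem{Go} Y.~Gordon, ``On Milman's inequality and random subspaces which escape
through a mesh in $\R^n$,'' in \emph{Geometric Aspects of Functional Analysis},
Lecture Notes in Math. 1317, pp.~84--106, 1988.

\bibitem{GN} R.~Gribonval and M.~Nielsen, ``Highly sparse representations from
dictionaries are unique and independent of the sparseness measure,''
\emph{Appl. Comput. Harmon. Anal.}, vol.~22, pp.~335--355, 2007.

\bibitem{HBM} J.~Huang, P.~Breheny and S.~Ma, ``A selective review of group
selection in high-dimensional models,'' \emph{Statist. Sci.}, vol.~27,
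pp.~481--499, 2012.

\bibitem{LJG} J.~Liu, J.~Jin and Y.~Gu, ``Robustness of sparse recovery via
$F$-minimization: A topological viewpoint,'' \emph{IEEE Trans. Inf. Theory},
vol.~61, 2015.

\bibitem{MRRW} R.~McEliece, E.~Rodemich, H.~Rumsey and L.~Welch, ``New upper
bounds on the rate of a code via the Delsarte--MacWilliams inequalities,''
\emph{IEEE Trans. Inf. Theory}, vol.~23, pp.~157--166, 1977.

\bibitem{NS} M.~Navon and A.~Samorodnitsky, ``Linear programming bounds for codes
via a covering argument,'' \emph{Discrete Comput. Geom.}, vol.~41, pp.~199--207,
2009.

\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge
University Press, 2014.

\bibitem{Pa} S.~J.~Patterson, ``The limit set of a Fuchsian group,''
\emph{Acta Math.}, vol.~136, pp.~241--273, 1976.

\bibitem{Pi} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,''
\emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

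\bibitem{RV} S.~Ranjan and M.~Vidyasagar, ``Tight performance bounds for
compressed sensing with conventional and group sparsity,'' arXiv:1606.05889.

\bibitem{St} M.~Stojnic, ``Block-length dependent thresholds in block-sparse
compressed sensing,'' arXiv:0907.3679, 2009.

\bibitem{SPH} M.~Stojnic, F.~Parvaresh and B.~Hassibi, ``On the reconstruction of
block-sparse signals with an optimal number of measurements,''
\emph{IEEE Trans. Signal Process.}, vol.~57, pp.~3075--3085, 2009.

\bibitem{WXT} M.~Wang, W.~Xu and A.~Tang, ``On the performance of sparse recovery
via $\ell_p$-minimization $(0\le p\le1)$,'' \emph{IEEE Trans. Inf. Theory},
vol.~57, pp.~7255--7278, 2011.

\bibitem{ZY} Z.~Zhou and J.~Yu, ``Recovery analysis for weighted mixed
$\ell_2/\ell_p$ minimization with $0<p\le1$,'' arXiv:1709.00257, 2017.

\end{thebibliography}

\end{document}
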